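# How Far Adaptive Ability Exceeds Uniform Ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition has *uniform* ability in a family of games if one program wins them all, and *adaptive* ability if each game may have its own program. Dima and Jamroga separated the two notions for polynomial time assuming P ≠ NP, and conjectured that this assumption is needed. We remove it and measure the gap. For one agent with a reachability objective, we give a family that is won adaptively in linear time, while every polynomial-time program wins only finitely many of its games. Exponential time always closes this gap. For two agents with a reachability objective, no fixed computable time bound closes it. For two agents with a safety objective, we give a family that is won adaptively in linear time, while every program wins only finitely many of its games, even with unlimited time and advice of computable length. Finally, we find the exact degree of undecidability of model checking for both kinds of polynomial-time ability. The two degrees differ in each of the three settings.

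## 1 Introduction

The claim that a user can reach her goal, or that an intruder cannot reach his, should take account of the computation that a strategy requires. Dima and Jamroga [5] made this precise for scalable multi-agent systems. A system is a family of finite games with imperfect information, and a strategy is a time-bounded Turing machine. A uniform intruder uses one machine for all values of the security parameter. An adaptive intruder may change the machine whenever the parameter changes.

The main theorem of [5, Section 4.2] states that adaptive polynomial-time ability does not imply uniform polynomial-time ability, already for one agent with a reachability objective. The proof assumes P ≠ NP and uses the requirement that strategies halt on every input. The authors conjecture that the first condition is necessary and the second is not.

The theorem also leaves the size of the gap open. A uniform intruder who fails for some parameter values might succeed for most of them. He might also catch up with more time, or with a short hint about each game.

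In this paper, we prove the separation without either condition, and in a stronger form: every uniform strategy fails for *all sufficiently large* parameter values, even with limited advice (Theorem 3.4). We also show that, for a single agent, $r+1$ polynomial-time programs can achieve more than $r$ (Theorem 3.5). The conjectured need for P ≠ NP is real when every game has a memoryless winning strategy, as in the family used in [5] (Theorem 3.6).

For two agents the gap is much wider. With a safety objective, one family separates adaptive linear time from uniform strategies of *unlimited* running time (Theorem 4.4). The table summarizes these results, together with the degrees of model checking for polynomial-time ability (Theorem 5.1). Here $n$ is the size of the model and $i$ is the size of the history.

| Setting | Worst-case uniform time, given adaptive linear time | Uniform model checking | Adaptive model checking |
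|---|---|---|---|
| One agent, reachability | between $2^{n^\varepsilon}$ and $2^{O(n)}i$ | $\Sigma^0_2$-complete | $\Pi^0_1$-complete |
| Two agents, reachability | finite, but above any prescribed computable bound | $\Sigma^0_3$-complete | $\Pi^0_2$-complete |
| Two agents, safety | no uniform strategy exists | $\Sigma^0_2$-complete | $\Sigma^0_4$-complete |

**Related work.** The closest result is the theorem of [5], and we know of no later strengthening of it. Machines playing sequences of games are also studied in [8]. A similar distinction between uniform and non-uniform algorithms occurs in parameterized complexity [7].

Our constructions adapt known tools. The one-agent games use Reif's simulation of alternating machines through a hidden tape cell [16], see also [4]. The two-agent games use the staggered simulations behind the undecidability results of [14, 15, 6]. Putting a freely chosen sequence in the first row of a simulation goes back to Hanf [9]. Advice is due to Karp and Lipton [12], and diagonalizing against short advice in exponential time is standard, see [10]. Lemma 4.3 is a version of an argument of Levin [13], see also [1]. An unprinted comment in the arXiv source of [5] notes that an agent can gain computing time by idling, and Lemma 3.2 uses that idea. Degrees of undecidability for distributed games without time bounds were studied by Janin [11]. Our contribution is to combine these tools with control over the running time of the winning strategies.

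## 2 Preliminaries

**Games and objectives.** A *model* is a finite concurrent game structure with imperfect information, as in [5]. It has an initial state, states labelled by propositions, and a deterministic transition function on joint actions. Each agent has a partition of the states into *observations*, and her available actions depend only on her observation. Rounds are numbered from 0.

A *history* is a nonempty finite sequence of observations. A *strategy* maps histories to available actions. A tuple of strategies for a coalition *wins* if every resulting path satisfies the objective, whatever the remaining agents do. We call those agents the *opponent*. The objectives are reachability, $\mathrm F\,\mathsf{win}$, and safety, $\mathrm G\,\neg\mathsf{lose}$.

**Computational ability.** Models are encoded explicitly. We write $n$ and $i$ for the encoding lengths of a model and a history. One observation or action takes $O(\log n)$ symbols. Strategy machines have a fixed alphabet and may use work tapes.

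A *template* is a sequence $(M_k)_{k\ge1}$ of models over the same agents, and $n_k$ is the size of $M_k$. A template is *efficient* if $M_k$ is computable in time polynomial in $k$ and $n_k\ge k$. A *general strategy* consists of one machine per coalition member, mapping a model and a history to an action.

**Definition 2.1 (Abilities [5]).** Let $\mathcal C$ be a class of time bounds $f(n,i)$.

- The coalition has *uniform $\mathcal C$-ability* if one general strategy wins every $M_k$ and runs within some bound $f\in\mathcal C$.
- It has *adaptive $\mathcal C$-ability* if there is an $f\in\mathcal C$ such that every $M_k$ is won by machines that read only the history and run within the bound $f$. These machines may depend on $k$.

We write P for the polynomial bounds and Lin for the bounds $O(i+\log n)$. In [5], adaptive time is measured against abstract sizes instead of encoding lengths. This changes the sizes by logarithmic factors and does not affect P.

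**Termination.** In [5], strategies must halt on all inputs, and the machines witnessing our ability claims do so. Our lower bounds do not use this requirement. We say that $S$ *wins $M$ within time $f$* if it wins and answers within $f(n,i)$ steps on the histories that actually occur.

A *clocked* machine is stopped after $(n+i)^d$ steps, for a constant $d$, and plays the first available action if it has not produced a legal one. Attaching a clock shows that the termination requirement makes no difference to P-ability. This confirms the second half of the conjecture in [5].

**Advice and coins.** A general strategy *with advice* receives an extra binary word, which may depend arbitrarily on the model. A *randomized* general strategy has oracle access to an infinite sequence $\omega$ of fair coin tosses, shared by the coalition and fixed throughout the play. Its *success probability* is the probability that fixing $\omega$ gives a winning strategy. Since winning refers to all paths, the opponent is in effect allowed to know $\omega$.

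**Incompressible words.** Fix a universal machine $U$ with quadratic simulation overhead. Its programs consist of a self-delimiting machine description followed by an input. If a fixed machine prints a word from a number $k$ and a word $\alpha$, then that word has a program of length $|\alpha|+O(\log k)$.

Let $y[\ell,T]$ be the lexicographically first word of length $\ell$ that $U$ does not print within $T$ steps on any program shorter than $\ell$. It exists by counting, and it is computable in time polynomial in $2^\ell T$.

For reachability, adaptive ability amounts to the existence of winning strategies.

**Lemma 2.2.** *Suppose that a coalition has a winning strategy for a reachability objective in every model of a template. Then it has adaptive Lin-ability. Moreover, some general strategy, with no time bound, wins every model. If the template is efficient, this strategy can be made to halt on all inputs.*

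*Proof.* By König's lemma, a winning strategy reaches the target within a bounded number of rounds. So a finite table of decisions suffices. A machine stores the table in its finite control, scans the history once, and prints the answer. Outside the table it prints a default action for the last observation. This takes $O(i+\log n)$ steps, with an absolute constant.

For the second claim, every agent searches all finite joint tables in the same order and follows the first one that wins. For an efficient template, she first checks that the input model is one of $M_1,\dots,M_n$. ∎

## 3 Separation for a Single Agent

In this section the coalition has one member. We begin with the upper bound, then prove the unconditional separations, and finally identify the variants that do need an assumption.

### 3.1 Knowledge Sets

For a reachability objective, the agent's *knowledge set* contains the states where the play can be without having visited $\mathsf{win}$, given her observations and actions. It can be updated in polynomial time per round. A knowledge set is *winning* if one strategy wins from all its states.

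By Reif's subset construction [16, 4], a knowledge set is winning exactly when the agent can force it to become empty. This is a perfect-information game on at most $2^n$ sets. Solving it takes time $2^{O(n)}$ and yields a *table* of actions that wins from every winning set. For safety, one keeps all possible states and avoids the sets that contain a $\mathsf{lose}$ state.

**Proposition 3.1.** *For one agent with a reachability or safety objective, adaptive ability with any time bound implies uniform ability in time $2^{O(n)}i$.*

*Proof.* Compute the table, and replay the history to find the current knowledge set. ∎

Since the time bound depends on the history, only the early decisions can be hard.

**Lemma 3.2.** *For every clocked general strategy $S$ of one agent, possibly with advice, there is a polynomial-time general strategy $S^+$ with the following property. If the objective is reachability and all knowledge sets arising under $S$ in rounds $0,\dots,2^n$ are winning, then $S^+$ wins with the same advice.*

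*Proof.* The strategy $S^+$ follows $S$ before round $2^n$ and follows the table from then on. It recovers its knowledge set by replaying its earlier decisions. The table is needed only when $i\ge2^n$, and then $2^{O(n)}$ is polynomial in $i$. ∎

### 3.2 Dialogue Games

We need a form of Reif's game in which the input word is chosen during the play.

A *schedule* is a word $\pi$ over $\{0,1,\#,\exists,\forall\}$. It describes a *dialogue* that produces a word $x$ of the same length, from left to right. The letter $x_j$ is a bit chosen by the agent if $\pi_j=\exists$, a bit chosen by the opponent if $\pi_j=\forall$, and $\pi_j$ otherwise.

**Lemma 3.3.** *For every language $L\in\mathrm{EXPTIME}$ there is a polynomial-time map from schedules $\pi$ to reachability games $M(L,\pi)$ with the following properties.*

1. *Rounds $1,\dots,|\pi|$ form the dialogue. During it, the agent's history determines the letters produced so far and is determined by them.*
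2. *After a dialogue that produces $x$, the agent can win if and only if $x\in L$.*
3. *One polynomial-time general strategy wins $M(L,\exists^\ell z)$ with advice $y$ whenever $y\in\{0,1\}^\ell$, $z\in\{0,1,\#\}^*$ and $yz\in L$.*

*Proof.* Alternating polynomial space equals EXPTIME [2]. So $L$ is accepted by a one-tape alternating machine $A$ that uses $p(m)\ge m$ cells on inputs of length $m$, for a polynomial $p$. We may assume that $A$ has binary branching and halts on all branches.

The game has an initial state and two visible absorbing states, $\mathsf{win}$ and $\mathsf{lose}$. Every other state has a public part, which the agent observes, and a hidden part $(c,\gamma)$. Here $c\le p(|\pi|)$ is a tape cell and $\gamma$ is its content. The play has four phases.

- *Selection.* In round 0 the opponent secretly picks $c$, and $\gamma$ is blank.
- *Dialogue.* In round $j$ the letter $x_j$ is chosen, and $(j,x_j)$ becomes public. If $j=c$, then $\gamma$ becomes $x_j$.
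- *Pause.* The agent stays in place with action 0 and proceeds with action 1.
- *Simulation.* The control state and head position of $A$ are public. The agent publicly names the scanned symbol. If the head is at $c$ and the symbol is not $\gamma$, she loses. Otherwise a transition for that symbol is chosen publicly, by the agent in an existential state and by the opponent in a universal one. If the head was at $c$, then $\gamma$ is updated. Acceptance leads to $\mathsf{win}$. Rejection, or leaving the allotted cells, leads to $\mathsf{lose}$.

Where the agent has no choice to make, she plays 0. The model has polynomial size and satisfies (1).

Suppose that a strategy tells its first lie with the head at cell $c$. The same public history occurs when the opponent has selected that cell, and that play is lost. Hence a winning strategy never lies, and its plays after the dialogue form an accepting computation tree on $x$. Conversely, the agent sees all transitions and so knows the tape. If $x\in L$, she can therefore follow an accepting tree truthfully. This proves (2).

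For (3), play 0, then the bits of $y$, then 0 forever. The play ends up in the pause, and all knowledge sets remain winning by (2). Now apply Lemma 3.2. ∎

### 3.3 Unconditional Separation

**Theorem 3.4.** *There are an efficient template $(M_k)$, with one agent and a reachability objective, and a constant $\varepsilon>0$ such that:*

1. *The agent has adaptive Lin-ability. Also, one polynomial-time general strategy wins every $M_k$ with $k$ bits of advice.*
2. *For every general strategy $S$ and every constant $d$, only finitely many $M_k$ are won by $S$ within time $2^{n^\varepsilon}i^d$ with some advice of length at most $n_k^\varepsilon$.*

*Proof.* The agent will have to spell an incompressible password. Put $y_k=y[k,2^k]$ and $L=\{y_k:k\ge1\}$. Then $L\in\mathrm{EXPTIME}$. Let $M_k=M(L,\exists^k)$. Claim (1) follows from Lemmas 3.3 and 2.2.

Choose $c$ with $n_k\le k^c$ for all $k\ge2$, and put $\varepsilon=1/(3c)$. Suppose that $S$ wins $M_k$ with advice $\alpha$ within the stated bounds. By Lemma 3.3(2), it spells $y_k$ in the dialogue.

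A fixed machine can now print $y_k$ from $k$ and $\alpha$: it builds $M_k$ and runs $S$ through the dialogue. This gives a program of length at most $k^{1/3}+O(\log k)$. The histories involved have size polynomial in $k$, so $U$ runs the program in $2^{O(k^{1/3})}$ steps. For large $k$, this contradicts the definition of $y_k$. ∎

Thus the main theorem of [5] holds whether or not P = NP. By Proposition 3.1, the same template also separates uniform polynomial time from uniform exponential time. This removes the assumption P ≠ NP from the hierarchy theorem of [5, Section 3.5] as well.

The next result shows that each additional choice of program can matter.

**Theorem 3.5.** *Let $r(k)\ge1$ be an integer computable in time polynomial in $k$. There are an efficient template, with one agent and a reachability objective, and an $\varepsilon>0$ such that:*

1. *One polynomial-time general strategy wins each $M_k$ with some advice number from $\{0,\dots,r(k)\}$.*
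2. *For every general strategy $S$ and every $d$, there are infinitely many $k$ such that no advice number from $\{1,\dots,r(k)\}$ makes $S$ win $M_k$ within time $2^{n^\varepsilon}i^d$.*

*In particular, for each constant $r$, some template is covered by $r+1$ polynomial-time general strategies but not by $r$ of them.*

*Proof.* Write the numbers $0,\dots,r(k)$ as words of a common length $\ell(k)$, the binary length of $r(k)$. Use a pairing function to assign a machine $e(k)$ to each $k$, so that every machine occurs infinitely often.

For each $v\in\{1,\dots,r(k)\}$, let $U$ spend $2^k$ steps simulating $e(k)$ on $(1^k,v)$. Let $y_k$ be the first number in $\{0,\dots,r(k)\}$ that is not among the outputs. The language $L=\{y_k\#1^k:k\ge1\}$ is in EXPTIME. Put $M_k=M(L,\exists^{\ell(k)}\#1^k)$. Lemma 3.3(3) gives (1).

Choose $\varepsilon$ as in the previous proof. Given $S$, let $e$ be the machine that, on $(1^k,v)$, builds $M_k$ and prints the bits spelled by $S$ with advice $v$. Take a large $k$ with $e(k)=e$. If $S$ won $M_k$ within the time bound with advice $v\in\{1,\dots,r(k)\}$, the simulation would print $y_k$ in $2^{O(k^{1/3})}<2^k$ steps. This is impossible by the choice of $y_k$.

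For the last claim, observe that $r$ general strategies can be merged into one, with the advice number selecting among them. ∎

### 3.4 Where Assumptions Are Needed

The games above have cycles, and the advice excluded by Theorem 3.4 is short. Removing either restriction is equivalent to separating complexity classes. Call a model *acyclic* if its only cycles are loops at absorbing states. Call a strategy *memoryless* if it depends only on the last observation.

**Theorem 3.6.** *Consider templates with one agent, a reachability objective, and adaptive P-ability.*

1. *Some such template is not won by any polynomial-time general strategy with polynomially long advice if and only if $\mathrm{EXPTIME}\not\subseteq\mathrm{P/poly}$.*
2. *Some such template of acyclic models lacks uniform P-ability if and only if $\mathrm P\ne\mathrm{PSPACE}$.*
3. *Some such template whose models all have memoryless winning strategies lacks uniform P-ability if and only if $\mathrm P\ne\mathrm{NP}$.*

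*Proof.* (1) Suppose that $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$. The table entry for a given model and knowledge set is computable in exponential time, so its bits have polynomial-size circuits. With these circuits as advice, the agent follows the table in polynomial time.

Conversely, take $K\in\mathrm{EXPTIME}\setminus\mathrm{P/poly}$. Let $L$ consist of the words $xb$ in which the bit $b$ says whether $x\in K$. Every $M(L,\forall^k\exists)$ is winnable, so Lemma 2.2 gives adaptive ability. A polynomial-time winning strategy with polynomial advice would put $K$ in P/poly.

(2) In an acyclic model, all plays are absorbed within $n$ rounds. Whether a knowledge set is winning is therefore decidable in alternating polynomial time, that is, in PSPACE. If P = PSPACE, the agent can efficiently choose an action all of whose successor sets are winning. After $n$ rounds her knowledge set is winning and contains only absorbing non-target states, so it is empty.

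Conversely, we use the known acyclic game for a quantified Boolean formula with a CNF matrix, cf. [3]. The opponent secretly picks a clause. The players then assign the variables publicly, in quantifier order. The state secretly records whether the clause is satisfied, which decides the outcome at the end. The agent can win exactly when the formula is true.

Reduce a PSPACE-complete language and its complement to such games, and let the agent choose between the two in her first move. Every resulting model is winnable, and the winning first move decides the language. So uniform P-ability implies P = PSPACE.

(3) A memoryless strategy can be verified in polynomial time. If P = NP, the first winning one can therefore be found in polynomial time. The converse is the theorem of [5], since a satisfying assignment is a memoryless winning strategy in its satisfiability games. ∎

## 4 Separation for Coalitions

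Proposition 3.1 fails for two agents with different information. We show this with one construction that has a safety version and a reachability version.

### 4.1 Column Games

A *test* is a program $E$ that receives a number $k$ and oracle access to an infinite bit sequence $X=X(1)X(2)\dots$

In the games below, an agent observes only whether she is asleep or awake, until the play reaches a visible absorbing state. Let $h_x$ be the history $\mathsf{asleep}^{x+1}\,\mathsf{awake}$. For $x\ge1$, the action of agent 1 on $h_x$ will name a bit. For a joint strategy $s$, we denote this bit by $X_s(x)$.

**Lemma 4.1.** *From a test $E$ one can compute generators of two efficient templates for the coalition $\{1,2\}$, each with pairwise distinct models: a safety template $(\mathit{Safe}_k)$ and a reachability template $(\mathit{Reach}_k)$. They have the following properties.*

1. *If $s$ wins $\mathit{Safe}_k$, then every $h_x$ occurs, and $E(k,X_s)$ does not halt.*
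2. *If $s$ wins $\mathit{Reach}_k$, then for some $m$ the histories $h_1,\dots,h_m$ occur, and $E(k,X)$ halts for every $X$ beginning with $X_s(1)\dots X_s(m)$.*
3. *If $E(k,X)$ does not halt, the coalition can win $\mathit{Safe}_k$. If it halts, the coalition can win $\mathit{Reach}_k$. In both cases the decisions are computable from $k$, the history and $X(1)\dots X(i)$ in time polynomial in $k+i$.*
4. *In the safety case, if $k$ is built into the machines, the time in (3) is $O(i+\log n)$, with a constant independent of $k$ and $X$.*

*Proof.* Each agent will recite one column of a computation diagram, without knowing which column the other is reciting.

*The diagram.* Compile $E$ with parameter $k$ into a one-tape machine $E_k$. Its tape alphabet $\Gamma$ is independent of $k$, and the size of its state set $Q$ is a strictly increasing linear function of $k$. Initially cell 0 holds an end marker $\vdash$ and cell $x\ge1$ holds $X(x)$. The head starts at cell 0 in state $q_0$ and never moves left of it.

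Let $\Delta=\Gamma\cup(Q\times\Gamma)\cup\{H\}$, where a pair marks the head. Starting from the initial tape, and with $c(-1,t)={\vdash}$, define
$$c(x,t+1)=\delta\big(c(x-1,t),\,c(x,t),\,c(x+1,t)\big)\qquad(x\ge0).$$
Here $\delta$ is the usual local rule of $E_k$, except that it returns $H$ whenever an argument is $H$ or carries a halting state. Thus $H$ appears exactly when $E_k$ halts, and it then spreads to every column. The value of $\delta$ is the same for all right arguments in $\Gamma$.

*The games.* Both agents start asleep. In any round $x\ge0$ the opponent may wake agent 1. He then wakes agent 2 in round $x$ or in round $x+1$. He may also never wake them. The round in which an agent is woken is her *index*. From the next round on, she plays triples from $\Delta^3$, numbered $t=0,1,\dots$

Let $x$ be the index of agent 1. The play moves to $\mathsf{lose}$ as soon as one of these checks fails.

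- **(C1)** The middle entry of agent 1's triple 0 is $(q_0,\vdash)$ if $x=0$, and is a bit otherwise. If $x=0$, all her left entries are $\vdash$.
- **(C2)** The middle entry of her triple $t+1$ is $\delta$ applied to her triple $t$.
- **(C3)** If the indices agree, the two triples numbered $t$ are equal. Otherwise the last two entries of agent 1's triple $t$ are the first two entries of agent 2's triple $t$.

The bit in (C1) is $X_s(x)$. In $\mathit{Safe}_k$, the play also moves to $\mathsf{lose}$ if agent 1 plays the middle entry $H$.

In $\mathit{Reach}_k$, a sleeping agent 1 has an extra action $\mathit{last}$. It wakes both agents in that round, whatever the opponent does, and activates one more check.

- **(C4)** All right entries of agent 1 belong to $\Gamma$.

In this version, the play moves to $\mathsf{win}$ when agent 1 plays the middle entry $H$ and all checks of that round pass.

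When the indices differ, agent 2 plays triple $t$ while agent 1 plays triple $t+1$. So the state need only store agent 1's latest triple and a constant number of flags. Hence both templates are efficient. Their models are distinct because $|\Delta|$ grows with $k$.

*Proof of (1).* Let $T_a(x,t)$ be the action of agent $a$ on $\mathsf{asleep}^{x+1}\mathsf{awake}^{t+1}$. Under a winning strategy, all checks pass on all plays. Equal indices give $T_1=T_2$, and unequal indices show that neighbouring triples overlap correctly. By (C1), (C2) and induction on $t$, the middle entries form the diagram for $X_s$. It contains no $H$, so $E(k,X_s)$ does not halt.

*Proof of (2).* Agent 1 must play $\mathit{last}$ in some first round $m$, since otherwise the opponent could let her sleep forever. The possible pairs of indices are then $(x,x)$ for $x\le m$ and $(x,x+1)$ for $x<m$.

Let $t^*$ be the least $t$ such that some $T_1(x,t)$ with $x\le m$ has middle entry $H$. Every play continues, with all checks passing, at least until agent 1 has played triple $t^*$. So (C3) has been checked for all $t<t^*$. Consequently, the middle entries in rows $0,\dots,t^*$ and columns $0,\dots,m$ obey the local rule. By (C4), neither a head nor $H$ enters from the right.

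These entries describe the true computation as long as the head stays in columns $0,\dots,m$. If it left them, no head would remain and $H$ could not appear. Hence $E_k$ halts without reading beyond cell $m$.

*Proof of (3) and (4).* An agent with index $x$ plays $(c(x-1,t),c(x,t),c(x+1,t))$ as her triple $t$. This passes (C1)–(C3), and wins $\mathit{Safe}_k$ if $E_k$ does not halt.

In $\mathit{Reach}_k$, agent 1 also plays $\mathit{last}$ in the first round $m$ such that $E_k$ halts in fewer than $m$ steps. The head never reaches column $m$, and $H$ reaches column $m$ before column $m+1$. So (C4) passes and every play is won.

Each decision requires simulating at most $i$ steps on the first $i$ bits of $X$, which takes polynomial time. In the safety case, put the states of $E_k$ and the codes of the observations and actions in the finite control. One scan of the history yields $x$ and $t$ in unary. Since $\Gamma$ is fixed, simulating $t$ steps and walking to cell $x$ takes $O(i)$ steps. Printing the action takes $O(\log n)$ steps. ∎

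### 4.2 Reachability: No Computable Bound

By Lemma 2.2, a general strategy always exists for a winnable reachability template. Its cost, however, can be arbitrarily high.

**Theorem 4.2.** *For every computable function $f$, there is an efficient template with two agents and a reachability objective such that:*

1. *The coalition has adaptive Lin-ability.*
2. *Every general strategy wins only finitely many $M_k$ within time $f(n+i)$, even with advice of length at most $f(n_k)$.*

*Proof.* We may assume that $f$ is nondecreasing and that $f(m)\ge m$. Put
$$\ell(k)=f(2^k)+k,\qquad u(k)=f\big(2^k\ell(k)\big),\qquad y_k=y\big[\ell(k),2^{u(k)}\big].$$
Let $E(k,X)$ halt exactly when $X$ begins with $y_k$, and take $M_k=\mathit{Reach}_k$. Every model is winnable by Lemma 4.1(3), so Lemma 2.2 gives (1).

By Lemma 4.1(2), a winning strategy reveals $y_k$ on $h_1,\dots,h_{\ell(k)}$. The template is efficient. So for large $k$ we have $n_k\le2^k$, and $n_k+i\le2^k\ell(k)$ on all these histories.

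A general strategy that wins $M_k$ within the stated bounds thus gives a program for $y_k$ of length at most $f(2^k)+O(\log k)$. The machine $U$ runs it in time polynomial in $u(k)$. For large $k$, this contradicts the definition of $y_k$. ∎

### 4.3 Safety: No Uniform Strategy at All

For safety, the constraints on $X$ only need to be enumerable. We will impose finitely many constraints in each game, but more than any computable function can bound.

Let $\Phi_1,\Phi_2,\dots$ enumerate the oracle machines with outputs in $\{0,1\}$. Split the positive integers computably into blocks $I_{e,d}$ of size $2d$, for $e,d\ge1$.

**Lemma 4.3 (after Levin [13]).** *There is a partial computable function $\psi$ with values in $\{0,1\}$ such that, for all $e,d$, the following event has probability at most $1/d$: the machine $\Phi_e^\omega$ halts on all of $I_{e,d}$ and agrees with $\psi$ at every position of that block where $\psi$ is defined.*

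*Proof.* Treat each block separately, starting with $\psi$ undefined. Let $G$ be the event in the statement, taken for the values defined so far. We can enumerate the finite sequences of coin tosses that witness $G$, together with the resulting outputs.

Wait until these witnesses cover probability greater than $1/d$. Let $x$ be the first position of the block where $\psi$ is undefined. Some bit $b$ is output at $x$ on a witnessed part of $G$ of probability greater than $1/(2d)$. Set $\psi(x)=1-b$ and repeat.

Each step lowers the probability of $G$ by more than $1/(2d)$. So there are fewer than $2d$ steps, and the block is never exhausted. The process eventually waits forever, and then $G$ has probability at most $1/d$. ∎

**Theorem 4.4.** *There is an efficient template with two agents and a safety objective such that:*

1. *The coalition has adaptive Lin-ability.*
2. *Let $S$ be any randomized general strategy, with no time bound, and let $a,d$ be computable functions with positive integer values. For all large $k$ and all advice of length at most $a(k)$, the success probability of $S$ in $M_k$ is at most $1/d(k)$.*

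*In particular, every deterministic general strategy wins only finitely many models. This one template separates adaptive from uniform $\mathcal C$-ability for every class $\mathcal C\supseteq\mathrm{Lin}$.*

*Proof.* Let $B(k)$ be the busy beaver function: the longest running time of $U$ on a halting program of length at most $k$, or 0 if there is none. The relation $x\le B(k)$ is semidecidable. Also, $B$ eventually exceeds every computable function $g$, because a program of length $O(\log k)$ can compute $g(k)$ and then run for more than $g(k)$ steps.

Let $E(k,X)$ halt exactly when there is an $x\le B(k)$ such that $\psi(x)$ is defined and differs from $X(x)$. This condition is semidecidable, so such a test exists. Take $M_k=\mathit{Safe}_k$.

For (1), put $X_k(x)=\psi(x)$ if $x\le B(k)$ and $\psi(x)$ is defined, and $X_k(x)=0$ otherwise. Then $E(k,X_k)$ does not halt. The sequence $X_k$ is eventually zero, so a machine can store it in its finite control and write its first $i$ bits in $O(i)$ steps. The constant is independent of $k$. Now apply Lemma 4.1(3) and (4).

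For (2), consider the oracle machine that, on input $x$, runs agent 1's part of $S$ on $M_k$, the history $h_x$ and advice $\alpha$, and outputs the bit she names. Its index $e(k,\alpha)$ is computable from $k$ and $\alpha$. Hence there is a computable $g$ such that all blocks $I_{e(k,\alpha),d(k)}$ with $|\alpha|\le a(k)$ lie in $[1,g(k)]$.

Take $k$ so large that $g(k)\le B(k)$. If $S$ wins $M_k$ with advice $\alpha$ and coins $\omega$, then by Lemma 4.1(1) the function $\Phi^\omega_{e(k,\alpha)}$ is total and agrees with every defined value of $\psi$ up to $B(k)$. By Lemma 4.3, this has probability at most $1/d(k)$. Taking $d(k)=2$ gives the deterministic statement. ∎

The theorem has no analogue for one agent with a safety objective, by Proposition 3.1. It has none for any coalition with a reachability objective, by Lemma 2.2.

## 5 Model Checking the Two Abilities

The model checking problem of [5] takes a machine that generates a template and asks whether a coalition has a given ability. It is shown there to be undecidable. We fix the class P and determine the exact degrees.

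The generator is promised to halt for every $k$. Our upper bounds hold under this promise, and our reductions respect it. We use the following standard facts about an enumerable set $W$ given by its index [17]: finiteness is $\Sigma^0_2$-complete, containing every number is $\Pi^0_2$-complete, and cofiniteness is $\Sigma^0_3$-complete.

**Theorem 5.1.** *Model checking of P-ability has the following complexity.*

1. *For one agent with a reachability objective, the uniform problem is $\Sigma^0_2$-complete and the adaptive problem is $\Pi^0_1$-complete.*
2. *For two agents with a reachability objective, the uniform problem is $\Sigma^0_3$-complete and the adaptive problem is $\Pi^0_2$-complete.*
3. *For two agents with a safety objective, the uniform problem is $\Sigma^0_2$-complete and the adaptive problem is $\Sigma^0_4$-complete.*

*Proof of (1).* By Lemma 2.2, adaptive ability says that every $M_k$ is winnable. This is decidable for each $k$, so the problem is in $\Pi^0_1$. For hardness, let $M_k$ have one state, labelled $\mathsf{win}$ exactly when a given program has not halted within $k$ steps.

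A winning strategy keeps all its knowledge sets winning. So by Lemma 3.2, uniform ability holds exactly when some clocked general strategy keeps them winning up to round $2^{n_k}$ in every $M_k$. This is a $\Sigma^0_2$ condition.

For hardness, enumerate $W$. Let $M_k$ be the $k$-th game of Theorem 3.4 if a new element appears at stage $k$, and a trivially won game otherwise. If $W$ is finite, one machine can store winning tables for all the nontrivial games. If $W$ is infinite, Theorem 3.4(2) excludes uniform ability.

*Proof of (2).* By König's lemma, it is semidecidable whether a model is winnable, and whether a given clocked strategy wins it. With Lemma 2.2, this gives the upper bounds $\Pi^0_2$ and $\Sigma^0_3$.

For adaptive hardness, use a test that halts exactly when $k\in W$. All the games $\mathit{Reach}_k$ are winnable if and only if $W$ contains every $k$.

For uniform hardness, take the words $y_k$ from the proof of Theorem 4.2, with $f(m)=2^m$. Let $E(k,X)$ halt exactly when $k\in W$ or $X$ begins with $y_k$, and use $(\mathit{Reach}_k)$.

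Suppose that $W$ is cofinite. A general strategy finds $k$ by comparing its input with $\mathit{Reach}_1,\dots,\mathit{Reach}_n$. It then follows Lemma 4.1(3), with $X=y_k00\dots$ for the finitely many $k\notin W$ and $X=00\dots$ otherwise. This takes polynomial time.

Suppose that $W$ is not cofinite. For infinitely many $k$, every winning strategy reveals $y_k$. The argument of Theorem 4.2 then excludes a polynomial-time general strategy.

*Proof of (3).* The statement that given machines obey the bound $(n+i)^d$ and win a given safety game is $\Pi^0_1$. Uniform ability puts the quantifiers $\exists S\,\exists d\,\forall k$ in front of it, which gives $\Sigma^0_2$. Adaptive ability puts $\exists d\,\forall k\,\exists s$ in front of it, which gives $\Sigma^0_4$.

Every $\Sigma^0_4$ statement can be put effectively in the form
$$\exists d\ \forall k:\ W_{d,k}\text{ is finite},\tag{$*$}$$
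with uniformly enumerable sets $W_{d,k}$. We may assume that, if $(*)$ is false, then for every $d$ there is one $k$ for which $W_{1,k},\dots,W_{d,k}$ are all infinite. To arrange this, read $k$ as the code of a finite sequence $(k_1,\dots,k_m)$, and replace $W_{d,k}$ by $W_{d,k_d}$, or by the empty set if $d>m$.

Identify positions $x$ with triples $(d,e,j)$ through a standard polynomial-time pairing function. Put $D(x)=1$ if $U$, simulating machine $e$ on $1^x$, prints 0 within $x^d$ steps. Otherwise put $D(x)=0$. Call $x=(d,e,j)$ *active for $k$* if $x\le|W_{d',k}|$ for all $d'\le d$. This is semidecidable. Let $E(k,X)$ halt exactly when $X(x)\ne D(x)$ for some $x$ that is active for $k$, and use $(\mathit{Safe}_k)$.

Suppose that $d_0$ witnesses $(*)$. For $x=(d,e,j)$, put $X_k(x)=D(x)$ if $d<d_0$ or $x\le|W_{d_0,k}|$, and $X_k(x)=0$ otherwise. These two cases cover every active position, so $E(k,X_k)$ does not halt. Store the first $|W_{d_0,k}|$ bits in the finite control. Then $X_k(1)\dots X_k(i)$ is computable within a polynomial bound that does not depend on $k$. Lemma 4.1 gives adaptive P-ability.

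Now suppose that $(*)$ is false but adaptive P-ability holds. Let $X_k$ be the sequence named by the winning machines for $\mathit{Safe}_k$. These machines share a polynomial bound. So there is an exponent $g$, independent of $k$, such that each $X_k$ has a machine that $U$ simulates on $1^x$ in $O(x^g)$ steps. The implicit constant may depend on $k$.

Take $d>g$, and choose $k$ with $W_{1,k},\dots,W_{d,k}$ infinite. Let $e$ be the machine for $X_k$. All positions $x=(d,e,j)$ are active for $k$, and $D(x)\ne X_k(x)$ for large $j$. This contradicts Lemma 4.1(1).

Finally, run the same construction with $W_{d,k}=W$ for all $d,k$, which needs no recoding. The single game $\mathit{Safe}_1$ then has a polynomial-time winning strategy exactly when $W$ is finite. The two abilities coincide on a constant template, so the uniform problem is $\Sigma^0_2$-hard. ∎

In none of the three settings can the two problems be computably translated into each other. The harder one is the uniform problem for reachability, and the adaptive problem for two-agent safety.

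## 6 Conclusions

We have separated adaptive from uniform polynomial-time ability without complexity assumptions, in the one-agent reachability setting of [5]. The separation holds on all but finitely many games and survives short advice. The gap is at most exponential in that setting. It exceeds every computable bound for two agents with a reachability objective. For two agents with a safety objective, neither unlimited time nor advice of computable length closes it.

Two questions remain for future work. The first is the size of the gap for randomized strategies whose coins are hidden from the opponent, which is the variant closest to cryptographic practice. The second is to extend the classification of model checking to arbitrary LTL objectives.
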